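\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{{\bf E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\g}{\mathbf{g}}

\begin{document}

\title{\LARGE \bf The Meta Information State for Signalling and Control of POMDPs Can Be Almost Incompressible}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how far the state of the meta dynamic program for signalling and control of partially observable Markov decision processes (POMDPs) can be reduced. That program maximizes directed information using the posterior of the hidden state together with a distribution over such posteriors. We give the controller the exact posterior for free and count the additional memory of its randomized strategy. For every $\delta>0$, we construct a finite, time-invariant POMDP, with transition probabilities as close to uniform as desired, on which every strategy that loses at most $\epsilon$ per step over horizon $n$ needs $\min\{n,\epsilon^{-1/2}\}^{1-\delta}$ additional bits, once this minimum is large. The POMDP does not depend on $n$ or $\epsilon$. Optimal strategies thus need $n^{1-\delta}$ bits, while the entire history takes $O(n)$ bits, so the worst-case exponent in $n$ equals one. We obtain a similar bound on the dimension of bounded statistics with Lipschitz updates and Lipschitz action kernels. One version of the example has no cost constraint. In a second version, control alone and signalling alone need no additional memory, both optima can be attained together, and attaining them together needs $n^{1-\delta}$ bits.
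\end{abstract}

\section{Introduction}

An information state is useful because it summarizes a history that keeps growing. In the control of a finite POMDP, the posterior $\Xi_t$ of the hidden state is such a summary, and its dimension does not depend on the horizon \cite{striebel}. When the filter is stable, a short window of recent data is already nearly optimal, with an error that is exponentially small in the window length under suitable conditions \cite{kara}.

Charalambous, Louka and Stavrou \cite{source} consider a controller that also signals through the system. They maximize directed information under a cost constraint, and derive a meta dynamic program (DP) with two information states. One is $\Xi_t$. The other is the conditional law $\widehat\Xi_t$ of $\Xi_t$ given the past observations. Tatikonda and Mitter \cite{tm} used a two-level statistic of this kind for Markov channels with feedback. The second state lies in an infinite-dimensional space even when all alphabets are finite. For the numerical methods envisaged in \cite{source}, it matters whether a smaller statistic can take its place.

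For unifilar channels it can, since the DP state is then a probability vector on the channel states \cite{ykt,trapdoor}. Small graph-based encoders are nearly optimal in the standard unifilar examples \cite{graph}. The negative results that we know of concern other questions. Those of \cite{grigorescu} are about the computability of capacity. The converse of \cite{kutay} is about finite-memory controllers for ordinary POMDPs, whose loss disappears once $\Xi_t$ is supplied. We know of no earlier growing lower bound on the memory that signalling requires in addition to $\Xi_t$.

We show that, in the worst case, almost nothing can be saved over storing the history. This happens in a fixed finite POMDP whose filter forgets exponentially fast, whose capacity is known explicitly, and whose optimal observations are independent and identically distributed (i.i.d.).

\subsection{Main Contributions}

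For each $\delta>0$, we construct finite, time-invariant POMDPs with nearly uniform transitions and the following properties (see Theorem~\ref{thm:main}). Here $n$ is the horizon, $\epsilon$ is the loss per step, and $n_\epsilon=\min\{n,\epsilon^{-1/2}\}$ is assumed large.
\begin{itemize}
\item Every $\epsilon$-optimal strategy needs $n_\epsilon^{1-\delta}$ bits besides $\Xi_t$. Its memory may be randomized, time-varying, and dependent on its own past actions. For exact optimality, the exponent cannot exceed one on any finite POMDP.
\item A recursive statistic in $[0,1]^D$ that replaces $\widehat\Xi_t$, with update and action kernel of Lipschitz constant $\Lambda\ge2$, must satisfy $D\log\Lambda\ge n_\epsilon^{1-\delta}$.
\item Both bounds hold in an example without cost. They also hold in an example where control and signalling separately need no additional memory, and where there is no trade-off between their optimal values.
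\end{itemize}

The proof uses several known devices: the embedding of linear automata in stochastic ones \cite{turakainen}, the encoding of a stack in real numbers \cite{siegelmann}, the divergence identity for capacity \cite{topsoe}, and the idea behind the one-way lower bound for the index function \cite{knr}. The new ingredient is a protocol that forces $\widehat\Xi_t$ to act as a shift register of unbounded length, although $\Xi_t$ has exponentially fading memory.

Section~II defines the classes of strategies and states the main theorem. Section~III proves it, and Section~IV discusses what remains open.

\section{POMDPs, Signalling, and the Memory of Strategies}

In this section, we fix the model, say what it means to replace $\widehat\Xi_t$, and state the result.

\subsection{Notation}

We write $y^t=(y_1,\ldots,y_t)$, $\one\{\cdot\}$ for an indicator, and $\KL$ for relative entropy. Logarithms are natural. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the POMDP.

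\subsection{Signalling and Control with a Reduced State}

A finite POMDP has finite state, action and observation sets $\mathbb X,\mathbb A,\mathbb Y$, an initial law, and a cost $\gamma(x,a)\ge0$. Given the past and $(X_t,A_t)$, the variables $X_{t+1}$ and $Y_t$ are independent, with time-invariant laws $S(\cdot|X_t,A_t)$ and $Q(\cdot|X_t,A_t)$. We call the POMDP \emph{$\theta$-flat} if
\[
\frac{1-\theta}{|\mathbb X|}\le S(x'|x,a)\le\frac{1+\theta}{|\mathbb X|}\qquad\text{for all }x,x',a.
\]
The optimization problem of \cite{source} is
\[
C_{FB,n}(\kappa)=\sup I(A^n\to Y^n),\qquad I(A^n\to Y^n)=\sum_{t=1}^nI(A^t;Y_t|Y^{t-1}),
\]
over randomized strategies $P_t(a_t|a^{t-1},y^{t-1})$ with $\E\sum_{t=1}^n\gamma(X_t,A_t)\le n\kappa$. A strategy is \emph{$\epsilon$-optimal} if
\[
I(A^n\to Y^n)\ge C_{FB,n}(\kappa)-n\epsilon,\qquad \E\sum_{t=1}^n\gamma(X_t,A_t)\le n(\kappa+\epsilon).
\]
Let $\Xi_t$ be the law of $X_t$ given $(A^{t-1},Y^{t-1})$, and let $\widehat\Xi_t$ be the law of $\Xi_t$ given $Y^{t-1}$. The separated strategies of \cite{source} draw $A_t$ from a kernel of $(\Xi_t,\widehat\Xi_t)$. We allow another statistic $Z_t$ in place of $\widehat\Xi_t$.

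\begin{definition}(Strategies with a reduced state)\\
Consider strategies of the form
\[
A_t\sim\pi_t(\cdot|\Xi_t,Z_t),\qquad Z_{t+1}\sim\psi_t(\cdot|\Xi_t,Z_t,A_t,Y_t),
\]
where $Z_1$ and all draws use independent randomness. The kernels may depend on $n$, and their dependence on $t$ and $\Xi_t$ is unrestricted.
\begin{itemize}
\item[(a)] The strategy is a \emph{$B$-bit strategy} if each $Z_t$ takes at most $2^B$ values.
\item[(b)] For $\Lambda\ge2$, it is a \emph{$(D,\Lambda)$-strategy} if $Z_t\in[0,1]^D$, the update $\psi_t$ is deterministic, and $\psi_t,\pi_t$ are $\Lambda$-Lipschitz in $Z_t$. We use the maximum norm on $[0,1]^D$ and the $\ell_1$ norm on action laws.
\end{itemize}
\end{definition}

Storing $(A^{t-1},Y^{t-1})$ implements any strategy on any finite POMDP with $B=O(n)$.

\subsection{Lower Bounds on the Reduced State}

\begin{theorem}(Incompressibility of the second information state)\label{thm:main}\\
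Let $\delta,\theta\in(0,1)$. There are two finite $\theta$-flat POMDPs, (I) with $\gamma\equiv0$ and $\kappa=0$, and (II) with a nonzero cost and $\kappa=1$, and there are constants $C^*,n_*>0$, for which the following statements hold. Let $n\ge1$, $\epsilon\in[0,1]$ and $n_\epsilon=\min\{n,\epsilon^{-1/2}\}$, with $1/0=\infty$.\\
{\bf (1)} In both POMDPs, $C_{FB,n}(\kappa)=nC^*$, and this value is attained with i.i.d.\ observations. There is an $\epsilon$-optimal $B$-bit strategy with $B=O(\min\{n,1/\epsilon\})$.\\
{\bf (2)} In both, if $n_\epsilon\ge n_*$, every $\epsilon$-optimal $B$-bit strategy has $B\ge n_\epsilon^{1-\delta}$.\\
{\bf (3)} In both, if $n_\epsilon\ge n_*$, every $\epsilon$-optimal $(D,\Lambda)$-strategy has $D\log\Lambda\ge n_\epsilon^{1-\delta}$.\\
{\bf (4)} In (II), the minimum average cost is $1$, and the maximum directed information without a cost constraint is $nC^*$. Each is attained separately by a $0$-bit strategy.
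\end{theorem}

\section{A Shift Register in the Meta Information State}

In this section, we prove Theorem~\ref{thm:main} in five steps. The idea is as follows. The controller privately writes an address $w$ on a stack and commits to a sign. A public coin then obliges it either to display $w$ with that sign at once, or to display $w+1$ with the opposite sign one round later. Optimality requires the displayed signs to be unbiased, so each generation of commitments must cancel the previous one. Given the observations, the mean sign committed at address $w$ therefore moves to address $w+1$ in the next round. Fresh random bits enter at address $0$. At times, the controller has to cancel the sign at an address drawn by the channel, and for this it must remember many of those bits.

\medskip
{\bf Step \#1:} We first show how a flat POMDP can penalize departures from a protocol. Let $\mathbb U$ be a finite set of \emph{commands}, $\mathbb V$ a finite set of \emph{symbols}, $\mu(v|u)$ a kernel with rational entries, and $\nu$ a strictly positive law on $\mathbb V$.

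\begin{definition}(Monitor)\\
A monitor is a recursion of finite-dimensional row vectors, with $\varphi_1$ given, together with a scalar \emph{reading} $m_t$:
\begin{equation}
\varphi_{t+1}=\varphi_tM(u_t)+\chi(u_t,v_t),\qquad m_t=\langle\varphi_t,\beta(u_t)\rangle. \label{eq:monitor}
\end{equation}
We require that (i) $m_t\ge0$ along all sequences of commands and symbols, (ii) $M(u)=0$ whenever $\beta(u)\ne0$, and (iii) the absolute values of the entries of each $M(u)$ sum to at most $\theta/8$.
\end{definition}

\begin{theorem}(Realization of two monitors)\label{thm:real}\\
Given $\mu,\nu$ and two monitors, indexed by $j=1,2$, there are $\theta$-flat POMDPs (I) and (II), an integer $H$, and constants $C^*,\eta,c_1>0$ with the following properties. Actions are $A_t=(U_t,E_t^1,E_t^2)$ and observations are $Y_t=(V_t,O_t^1,O_t^2)$, with $E_t^j,O_t^j\in\{1,\ldots,H\}$.\\
{\bf (1)} Given the past and $A_t$, the symbol $V_t$ has law $\mu(\cdot|U_t)$. The posterior $\Xi_t$ is a fixed one-to-one function of $(\varphi_t^1,\varphi_t^2)$.\\
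{\bf (2)} Let $\bar\nu$ be the product of $\nu$ with two uniform laws, and let $\bar m=\E\sum_{t\le n}(m^1_t+m^2_t)$. POMDP (I) has no cost, and
\[
nC^*-I(A^n\to Y^n)\ge\KL({\bf P}_{Y^n}\|\bar\nu^{\otimes n})+c_1\bar m .
\]
In POMDP (II),
\[
nC^*-I(A^n\to Y^n)=\KL({\bf P}_{Y^n}\|\bar\nu^{\otimes n}),\qquad \E\sum_{t\le n}\gamma(X_t,A_t)=n+\eta^2\bar m .
\]
{\bf (3)} Suppose the commands are drawn using only past commands and symbols, the $V_t$ are i.i.d.\ with law $\nu$, and the $E_t^j$ are drawn independently and uniformly. Then $Y^n$ has law $\bar\nu^{\otimes n}$, and $nC^*-I(A^n\to Y^n)$ is at most $C^*$ times the expected number of steps with a nonzero reading.
\end{theorem}

\begin{proof}
\emph{Construction.} A side channel of reliability $z$ copies its input in $\{1,\ldots,H\}$ with probability $z$, and otherwise outputs a uniform letter. Let $\Phi(z)$ be the divergence of its output law, for a fixed input, from the uniform law. The function $\Phi$ is continuous, convex and increasing, with $\Phi(0)=0$ and $|\Phi(z)-z\log H|\le\log2$. For large $H$, we can therefore choose $\zeta(u)\in[1/2,3/4]$ such that
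\[
\KL(\mu(\cdot|u)\|\nu)+2\Phi(\zeta(u))=C^*:=2\Phi(3/4)\qquad\text{for all }u.
\]
Choose $\eta>0$ so that $\eta$ times the $\ell_1$ norm of each $\varphi_1^j$, $\chi^j(u,v)$ and $\beta^j(u)$ is at most $\theta/8$.

The hidden state is $(\omega,x^1,x^2)$, where $x^j$ is a vector of signs with the dimension of $\varphi^j$. The seed $\omega$ is uniform on a finite set and is redrawn independently at each step. Since $\mu$ is rational, we can let the symbol be a function $v=v(u,\omega)$ with law $\mu(\cdot|u)$. Initially, the $x^j$ are independent, with densities $1+\eta\langle\varphi^j_1,\cdot\rangle$ relative to the uniform law. Their next values are drawn independently, with densities
\[
1+\big\langle x^jM^j(u)+\eta\chi^j(u,v(u,\omega)),\ \cdot\ \big\rangle .
\]
These densities lie within $\theta/4$ of $1$, so the POMDP is $\theta$-flat.

The output $O^j$ comes from an independent side channel with input $E^j$. In (I), its reliability is $\zeta(u)-\eta\langle x^j,\beta^j(u)\rangle$. In (II), its reliability is $\zeta(u)$, and $\gamma(x,a)=1+\eta\sum_j\langle x^j,\beta^j(u)\rangle$.

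{\bf (1)} We claim that under $\Xi_t$ the three components are independent, $\omega$ is uniform, and $x^j$ has density $1+\eta\langle\varphi_t^j,\cdot\rangle$, and hence mean $\eta\varphi_t^j$. Suppose this holds at time $t$. The likelihood of $Y_t$ factors over the components, so they remain independent given $Y_t$. The next density is affine in $x^j$, so only the updated mean of $x^jM^j(U_t)$ matters. If $\beta^j(U_t)=0$, the likelihood does not involve $x^j$. Otherwise $M^j(U_t)=0$. In either case that mean is $\eta\varphi^j_tM^j(U_t)$, and (\ref{eq:monitor}) gives the claim at time $t+1$.

{\bf (2)} Inserting $\bar\nu$ in the logarithm that defines directed information gives
\begin{equation}
I(A^n\to Y^n)=\sum_{t=1}^n\E\,\KL({\bf P}_{Y_t|A^t,Y^{t-1}}\|\bar\nu)-\KL({\bf P}_{Y^n}\|\bar\nu^{\otimes n}). \label{eq:top}
\end{equation}
In (II), each divergence in the sum equals $C^*$. In (I), part (1) shows that the three outputs are conditionally independent, and that the side channels have mean reliabilities $\zeta(U_t)-\eta^2m_t^j\ge1/4$. The divergence is then
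\[
C^*-\sum_j\big[\Phi(\zeta(U_t))-\Phi(\zeta(U_t)-\eta^2m_t^j)\big].
\]
By convexity, the slope of $\Phi$ on $[1/4,1]$ is at least $4\Phi(1/4)$. Take $c_1=4\eta^2\Phi(1/4)$.

{\bf (3)} Uniform side inputs make the side outputs i.i.d., uniform, and independent of the commands and symbols. The last term of (\ref{eq:top}) then vanishes. Each divergence in the sum is nonnegative, and equals $C^*$ when both readings are zero.
\end{proof}

By part (1) and condition (iii), two histories that agree in their last $j$ steps give posteriors at distance $O((\theta/8)^j)$.

\medskip
{\bf Step \#2:} We now specify the protocol. For an integer $r\ge1$, put
\[
K=2^r,\qquad \rho=\frac1{\lceil8(2r+3)^2/\theta\rceil},\qquad p=\rho^6,\qquad \alpha=\frac p{2K},\qquad s_0=\frac{\alpha}{2(1-\alpha)} .
\]
Since $\log(1/p)$ grows only logarithmically in $r$, we can fix $r$ so that
\begin{equation}
\frac{\log K}{\log(K/p)}\ge1-\frac\delta2 . \label{eq:exp}
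\end{equation}

\emph{Symbols and rounds.} A symbol is either a \emph{digit} in $\{1,\ldots,K\}$ or a \emph{closing symbol} $(\Sigma,b,c,q)\in\{\pm1\}^4$. Under $\nu$, each digit has probability $p/K$ and each closing symbol has probability $(1-p)/16$. The $k$th closing symbol ends \emph{round} $k$ and is written $(\Sigma_k,b_k,c_{k+1},q_{k+1})$. The digits of round $k$ form a word $W_k$, possibly empty.

We identify the word $w=d_1\cdots d_L$ with the integer $\sum_id_iK^{i-1}$, and write $|w|=L$. This is a bijection onto $\{0,1,2,\ldots\}$, with $|w|\le w\le2K^{|w|}$. Set $b_k=0$ for $k\le0$, and define
\[
\lambda(w)=(1-p)(p/K)^{|w|},\qquad \tau(w)=\frac{\lambda(w)}{\lambda(w-1)}\in\{1,p/K\},\qquad T_k(w)=b_{k-1-w},
\]
where $\tau$ is defined for $w\ge1$. Thus $\lambda$ is the law of $W_k$ when the symbols are i.i.d.\ with law $\nu$, and $T_k(w)=T_{k-1}(w-1)$.

\emph{Displays.} Each command has a display, which determines $\mu(\cdot|u)$.
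\begin{itemize}
\item The display digit$(d)$ produces the digit $d$.
\item The display stop$(s)$ produces a closing symbol with independent coordinates, where $\E\Sigma=s$ and $b,c,q$ are fair.
\item The display passive$(s)$ produces a uniform digit with probability $p$, and otherwise acts as stop$(s)$.
\end{itemize}

\emph{The register.} Each command also has an instruction for a register $(\g,h)\in\mathbb R^r\times\mathbb R$, which starts at $(0,1)$. Fix a bijection $\iota$ from the digits to $\{\pm1\}^r$. The instructions replace $(\g,h)$ by
\[
\begin{array}{llll}
\text{push}(d):&(\rho\g+\rho\iota(d),\,1),&\qquad\text{hold}:&(\rho\g,\,\rho h),\\[2pt]
\text{pop}(d):&(\rho\g-\rho^2h\iota(d),\,\rho^2h),&\qquad\text{clear, check}:&(0,\,1).
\end{array}
\]
Let $\g(w)=\sum_i\rho^i\iota(d_i)$. Then push$(d)$ takes $(\g(w),1)$ to $(\g(dw),1)$, where $dw$ is $w$ with $d$ prefixed. Start from any $(\g,1)$, and pop the digits of $w$ in order, with $j$ holds inserted anywhere. By induction, the first component becomes
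\begin{equation}
\rho^{\,j+|w|}\big(\g-\g(w)\big). \label{eq:pop}
\end{equation}
Distinct words with $|w|\le|w'|$ first differ at a position $i\le|w|+1$, where a missing digit is coded by the zero vector. Hence
\begin{equation}
\|\g(w)-\g(w')\|_\infty\ge\rho^i-\frac{2\rho^{i+1}}{1-\rho}\ge\frac{\rho^{|w|+1}}2. \label{eq:sep}
\end{equation}

\emph{Commands.} A \emph{mode} consists of a role, a sign $\sigma\in\{0,\pm1\}$, a carry in $\{0,1,2\}$, and a value $\bar b\in\{0,\pm1\}$. A command consists of a declared mode and a move allowed in that mode. The five roles and their moves are as follows.
\begin{itemize}
\item \textsf{free}: The instruction is clear or any push. The display is any digit, stop$(-s_0\bar b)$, or passive$(-s_0\bar b)$. The move also contains a table that assigns to each $(\Sigma,b)\in\{\pm1\}^2$ either nothing or an \emph{offer} $(\sigma',i)\in\{0,\pm1\}\times\{\pm1\}$.
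\item \textsf{now}: Either pop$(d)$ with digit$(d)$ for any $d$, or check with stop$(\sigma)$.
\item \textsf{query}: Clear with passive$(s)$, for any $s\in\{0,\pm1\}$.
\item \textsf{wait}: Hold with passive$(0)$.
\item \textsf{late}: With carry $1$, the moves are pop$(d)$ with digit$(d+1)$ for $d<K$ (the carry becomes $0$), pop$(K)$ with digit$(1)$ (it stays $1$), and hold with digit$(1)$ (it becomes $2$). With carry $0$, they are pop$(d)$ with digit$(d)$, and check with stop$(-\sigma)$. With carry $2$, the only move is check with stop$(-\sigma p/K)$.
\end{itemize}
Whenever $\sigma=0$, check is replaced by clear.

A command and the resulting symbol determine a \emph{prescribed mode} for the next step, obtained from the declared mode as follows. After a digit, $\bar b$ becomes $0$, the carry changes as listed, and the rest is unchanged. After a closing symbol $(\Sigma,b,c,q)$, the value $\bar b$ becomes $b$ and the carry becomes $1$. The role and sign then follow these rules.
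\begin{itemize}
\item The role \textsf{wait} becomes \textsf{late}, with the same sign.
\item If the command has an offer $(\sigma',i)$ at $(\Sigma,b)$, the sign becomes $\sigma'$. The role becomes \textsf{wait} if $c\ne i$, \textsf{now} if $c=i$ and $q=1$, and \textsf{query} if $c=i$ and $q=-1$.
\item In all other cases, the role becomes \textsf{free}, with sign $0$.
\end{itemize}
The mode prescribed at time $1$ is \textsf{free}, with $\sigma=\bar b=0$ and carry $1$. A \emph{foul} is a step whose declared mode differs from the prescribed one.

The moves of the role \textsf{late} add one in base $K$. Thus a \textsf{late} round without fouls that pops the word $w-1$ displays the word $w$, and ends with stop$(-\tau(w)\sigma)$.

\emph{The monitors.} For the first monitor, $\varphi^1_t$ is the indicator vector of the prescribed mode, $M^1=0$, and $\beta^1(u)$ indicates the modes other than the one declared in $u$. Its reading is $1$ at a foul and $0$ otherwise.

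For the second monitor, $\varphi^2=(\g,h,h\g,h^2,\|\g\|_2^2)\in\mathbb R^{2r+3}$. Its reading is $\|\g\|_2^2$ at a check and $0$ otherwise. Each instruction acts affinely on $\varphi^2$. Indeed, writing $\iota=\iota(d)$, the last three components become
\[
\begin{array}{ll}
\text{push}:&\big(\rho\g+\rho\iota,\ \ 1,\ \ \rho^2\|\g\|_2^2+2\rho^2\langle\g,\iota\rangle+\rho^2r\big),\\[2pt]
\text{pop}:&\big(\rho^3h\g-\rho^4h^2\iota,\ \ \rho^4h^2,\ \ \rho^2\|\g\|_2^2-2\rho^3\langle h\g,\iota\rangle+\rho^4rh^2\big),
\end{array}
\]
and hold multiplies them by $\rho^2$. All matrix entries have absolute value at most $\rho$, which gives (iii). The matrix of a check is zero, which gives (ii).

From now on, (I) and (II) are the POMDPs that Theorem~\ref{thm:real} gives for these data.

\medskip
{\bf Step \#3:} We show that the protocol can be followed with no loss at all.

\begin{theorem}(An exact strategy)\label{thm:exact}\\
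There is a rule for drawing commands, using only past commands and symbols, under which all readings vanish and the $V_t$ are i.i.d.\ with law $\nu$. Its first instruction is clear.
\end{theorem}

\begin{proof}
We give the controller a private class, which may include a word. Taking the conditional law of $U_t$ given $(U^{t-1},V^{t-1})$ afterwards removes this private variable without changing the law of $(U^n,V^n)$. The controller always declares the prescribed mode.

We define the rule by induction on $t$, assuming that the earlier symbols are i.i.d.\ with law $\nu$. The \emph{mass} of a class is its conditional probability given $V^{t-1}$. By Bayes' rule, an observed symbol $v$ multiplies the mass of a class by its probability of producing $v$, divided by $\nu(v)$. For the display passive$(s)$, this factor is $1$ at a digit and $1+s\Sigma$ at a closing symbol.

\emph{Builders.} At every step, and for every word $w$, we maintain a class of \textsf{free} \emph{builders} with word $w$ and mass $4\alpha\lambda(w)$. They display passive$(s)$ with $s=-s_0\bar b$. In round $k$, they draw their table at random. Its entry at $(\Sigma,b)$ is an offer with probability $1/(4(1+s\Sigma))$. The offer has a fair $i$ and the sign $T_{k+1}(w)$, computed with $b_k=b$.

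If the step closes the round, the builders with word $w$ whose offer applies have updated mass exactly $\alpha\lambda(w)$. Whatever the symbol is, those that remain \textsf{free} have mass at least $(4(1-s_0)-1)\alpha\lambda(w)\ge4p\alpha\lambda(w)$. From them we select, for each digit $d$, mass $4\alpha\lambda(dw)$ to execute push$(d)$ and become the next builders with word $dw$. Builders with the empty word are taken from the remaining \textsf{free} mass and execute clear. We verify below that this mass suffices.

At time $1$, all builders execute clear. So after step $t$, a builder with $|w|<t$ has register $(\g(w),1)$. A builder with $|w|\ge t$ has $w\ge t\ge k$, and therefore offers the sign $0$.

\emph{The other roles.} At the start of round $k\ge2$, the class with word $w$ and role \textsf{wait} has mass $\alpha\lambda(w)/2$. So does the class with word $w$ and role \textsf{now} (if $q_k=1$) or \textsf{query} (if $q_k=-1$). Waiting preserves mass, so for $k\ge3$ the \textsf{late} class with word $w$ also has mass $\alpha\lambda(w)/2$.

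The \textsf{now} and \textsf{late} classes pop their own words and then end the round. By (\ref{eq:pop}), every check reads zero. The \textsf{query} classes display passive$(T_k(w'))$, where $w'$ is the word displayed so far in the round.

\emph{The law of the digits.} The \textsf{now} and \textsf{late} classes that will display $w$ have, at the start of the round, total mass at most $\frac\alpha2(1+K/p)\lambda(w)\le\lambda(w)/2$. After a prefix $w'$, the masses of the surviving ones have been divided by $(p/K)^{|w'|}$, which is the $\lambda$-probability of that prefix. Consider the $K+1$ possible outcomes ``digit $d$'' and ``closing symbol''. To each outcome, these classes contribute at most half of its $\nu$-probability. The builders and the \textsf{wait} and \textsf{query} classes contribute a fraction of at most $5\alpha<1/2$.

The masses specified so far thus sum to less than $1$, which shows that the builders with the empty word can be supplied. The rest of the mass is \textsf{free}. It executes clear, makes no offer, and randomizes among the digit and stop displays so that each outcome has exactly its $\nu$-probability.

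\emph{The law of the sign.} It remains to show that $\Sigma_k$ has mean zero given the earlier symbols and $W_k=w$. In round $1$ all displays have mean zero. Let $k\ge2$, and use the masses at the start of the round.

For $w\ge1$, the \textsf{now} or \textsf{query} classes contribute $\frac\alpha2\lambda(w)T_k(w)$ to the conditional mean of $\Sigma_k\one\{W_k=w\}$. The \textsf{late} classes contribute
\[
-\tfrac\alpha2\lambda(w-1)\tau(w)T_{k-1}(w-1)=-\tfrac\alpha2\lambda(w)T_k(w).
\]
This also holds for $k=2$, when there is no \textsf{late} class and $T_2(w)=0$. No other role contributes.

For $w=0$, the event $W_k=0$ has probability $\lambda(0)$, of which the role \textsf{free} accounts for $(1-\alpha)\lambda(0)$. The total contribution is $(\alpha/2-s_0(1-\alpha))\lambda(0)b_{k-1}=0$.

The other three coordinates of a closing symbol are always fair and independent. Hence $V_t$ has conditional law $\nu$, which completes the induction.
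\end{proof}

\medskip
{\bf Step \#4:} We show that every nearly optimal strategy must answer queries about the old bits $b_k$.

Call round $k\ge2$ \emph{opened} if round $k-1$ closes by time $n$. All sums over $k$ run over opened rounds. The event $W_k=w$ is understood to include that round $k$ closes by time $n$. In that case, $s_k$ denotes the parameter of the last display in the round. Let $\mathcal Q_k$ be the event that $q_k=-1$ and that all commands of round $k$ declare the role \textsf{query}. Define
\[
\Theta(w)=\E\sum_ks_kT_k(w)\one\{W_k=w,\ \mathcal Q_k\}.
\]

\begin{theorem}(Forced answers)\label{thm:forced}\\
Let $n^{-2}\le\epsilon<1$. In (I) and (II), every $\epsilon$-optimal strategy satisfies, uniformly in $w\ge1$,
\[
\Theta(w)\ge\frac{s_0}8\,n\lambda(w)-O(n\sqrt\epsilon).
\]
\end{theorem}

\begin{proof}
Theorems~\ref{thm:real} and \ref{thm:exact} give $C_{FB,n}(\kappa)=nC^*$. By Theorem~\ref{thm:real}(2), we then have $\bar m=O(n\epsilon)$ and $\KL({\bf P}_{V^n}\|\nu^{\otimes n})\le n\epsilon$. The chain rule and the inequalities of Pinsker and Cauchy--Schwarz give
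\[
\Delta:=\sum_{t\le n}\E\|{\bf P}_{V_t|V^{t-1}}-\nu\|_1\le n\sqrt{2\epsilon}.
\]

\emph{Regular rounds.} Let $\ell$ be the least integer with $p^\ell\le\sqrt\epsilon$. Call round $k\ge3$ \emph{regular} if it closes by time $n$, rounds $k-1$ and $k$ have no foul and at most $\ell$ digits each, and the second monitor reads less than $p^{\ell+1}/16$ at the last step of round $k$. All other opened rounds are \emph{irregular}.

Let $R_j$ be the expected number of times $t\le n$ at which the last $j$ symbols are all digits. Then $R_1\le pn+\Delta$ and $R_{j+1}\le pR_j+\Delta$, so $R_\ell\le p^\ell n+2\Delta$. The expected number of irregular rounds is therefore at most
\begin{equation}
2+2\bar m+2R_\ell+16p^{-\ell-1}\bar m=O(n\sqrt\epsilon). \label{eq:irr}
\end{equation}

\emph{Offers and addresses.} Let $(\sigma_k,i_k)$ be the offer at $(\Sigma_{k-1},b_{k-1})$ in the last command of round $k-1$. If there is none, put $(\sigma_k,i_k)=(0,1)$. Let $F_k$ indicate that there is no such offer and that this command does not declare the role \textsf{wait}. A regular round is \textsf{free} exactly when $F_k=1$.

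Say that round $k$ has \emph{address} $w$ if the register at its start satisfies $\|\g-\g(w)\|_\infty<\rho^{|w|+1}/4$. By (\ref{eq:sep}), a round has at most one address. Put $J_1=0$ and
\[
J_k(w)=\sigma_kT_k(w)\one\{\text{round $k$ has address }w\},\qquad \Gamma(w)=\E\sum_kJ_k(w).
\]
Given that round $k$ is opened, $(c_k,q_k)$ is uniform and independent of $(\Sigma_{k-1},b_{k-1})$ and of everything earlier. In particular, it is independent of $(J_k,i_k,F_k)$.

Consider a regular round $k$ with role \textsf{now} or \textsf{late} and a nonzero sign. It stems from the offer $(\sigma_k,i_k)$ or $(\sigma_{k-1},i_{k-1})$, respectively. The offering command was a clear or a push, so it left $h=1$. At most $\ell+2$ holds and $\ell$ pops followed before the check. If the popped word were not the address of round $k$, respectively $k-1$, then by (\ref{eq:pop}) the reading would be at least
\[
\rho^{2(2\ell+2)}\rho^{2(\ell+1)}/16=p^{\ell+1}/16 .
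\]
So the popped word equals that address.

Going through the five roles, we obtain for every regular round and every $w\ge1$,
\begin{align}
s_kT_k(w)\one\{W_k=w\}={}&J_k(w)\one\{c_k=i_k,\ q_k=1\}-\tau(w)J_{k-1}(w-1)\one\{c_{k-1}\ne i_{k-1}\}\nonumber\\
&+s_kT_k(w)\one\{W_k=w,\ \mathcal Q_k\}. \label{eq:bal}
\end{align}
The three terms correspond to \textsf{now}, \textsf{late} and \textsf{query}. For \textsf{free} and \textsf{wait}, both sides vanish. Similarly, for every regular round with $q_k=1$,
\begin{equation}
s_kT_k(0)\one\{W_k=0\}=J_k(0)\one\{c_k=i_k\}-s_0F_k\one\{W_k=0\}. \label{eq:bal0}
\end{equation}
In any round, each term of these identities is bounded by $1$ and is nonzero for at most one $w$. By (\ref{eq:irr}), using them in all opened rounds causes an expected error of $O(n\sqrt\epsilon)$, summed over all $k$ and $w$.

\emph{Averaging.} The left sides have small means:
\begin{equation}
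\sum_{q=\pm1}\sum_{w\ge0}\Big|\E\sum_ks_kT_k(w)\one\{W_k=w,\ q_k=q\}\Big|\le\Delta. \label{eq:small}
\end{equation}
To see this, replace $s_k$ by $\Sigma_k$, which leaves each mean unchanged. At time $t$, the current $k$, the current word $w$, and $q_k$ and $T_k(w)$ are functions of $V^{t-1}$. The function equal to $\Sigma$ on closing symbols and to $0$ on digits has $\nu$-mean zero. Its conditional mean at time $t$ is thus at most $\|{\bf P}_{V_t|V^{t-1}}-\nu\|_1$ in absolute value. Summing over $t$ proves (\ref{eq:small}).

Multiply (\ref{eq:bal}) by $\one\{q_k=1\}$ or by $\one\{q_k=-1\}$, sum over $k$, and take expectations. Each $J$ term that remains is multiplied by the indicators of two fresh fair coins, and so acquires the factor $1/4$. Shifting the index in $J_{k-1}$ affects only the last opened round. We obtain, for $w\ge1$,
\begin{equation}
|\Gamma(w)-\tau(w)\Gamma(w-1)|\le e(w),\qquad |4\Theta(w)-\tau(w)\Gamma(w-1)|\le e(w),\qquad \sum_{w\ge1}e(w)=O(n\sqrt\epsilon). \label{eq:shift}
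\end{equation}
In the same way, (\ref{eq:bal0}) gives
\begin{equation}
\Gamma(0)\ge4s_0\,\E\sum_kF_k\one\{q_k=1,\ W_k=0\}-O(n\sqrt\epsilon). \label{eq:src}
\end{equation}

\emph{The input at address zero.} The expected number of digits is at most $pn+\Delta$. Hence the expected number of opened rounds is at least $(1-p)n-\Delta$, and that of nonempty rounds is at most $pn+\Delta$. Among three consecutive regular rounds, at least one is \textsf{free}. By (\ref{eq:irr}), it follows that $\E\sum_kF_k\ge(1-p)n/3-O(n\sqrt\epsilon)$. Since $q_k$ is fair and independent of $F_k$, the expectation in (\ref{eq:src}) is at least
\[
(1-p)n/6-pn-O(n\sqrt\epsilon)\ge n/8-O(n\sqrt\epsilon).
\]
Thus $\Gamma(0)\ge s_0n/2-O(n\sqrt\epsilon)$. Finally, iterate (\ref{eq:shift}). Since $\tau\le1$, the errors add up to $O(n\sqrt\epsilon)$. Since $\tau(1)\cdots\tau(w)=\lambda(w)/\lambda(0)\ge\lambda(w)$, the theorem follows.
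\end{proof}

\medskip
{\bf Step \#5:} We bound how well a small state can answer the queries. We use the following maximal inequality \cite[Sec.~2.5]{blm}. If $\mathbf b$ consists of $N$ independent fair signs and $\mathcal F\subset[-1,1]^N$ is finite, then
\begin{equation}
\E\max_{f\in\mathcal F}|\langle f,\mathbf b\rangle|\le\sqrt{2N\log(2|\mathcal F|)}. \label{eq:max}
\end{equation}
It remains true if some coordinates of $\mathbf b$ are replaced by zero.

\begin{theorem}(Answers from a reduced state)\label{thm:index}\\
Let $L\ge1$ and $N=K^L$. In (I) and (II), every $B$-bit strategy satisfies
\[
\frac1n\sum_{|w|=L}\frac{\Theta(w)}{\lambda(w)}\le O\big(\sqrt{NB}+N^{3/4}\big).
\]
The same holds for every $(D,\Lambda)$-strategy, with $DL\log\Lambda$ in place of $B$.
\end{theorem}

\begin{proof}
Given $(A^{t-1},Y^{t-1},Z^t)$, the state $X_t$ has law $\Xi_t$. The conditional law of the future therefore depends only on $(t,\Xi_t,Z_t)$. For $|w|=L$, let $\mathcal E_t(w)$ be the event that the commands at times $t,\ldots,t+L$ declare the role \textsf{query}, and that the symbols at these times are $w$ followed by a closing symbol. Such commands are passive, so this event has conditional probability at most $\lambda(w)$, even given $A_t$. Let $s$ be the display parameter at time $t+L$, and put
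\[
f_{t,\xi,z}(w)=\lambda(w)^{-1}\E\big[s\,\one\{\mathcal E_t(w)\}\,\big|\,\Xi_t=\xi,\ Z_t=z\big]\in[-1,1].
\]
The expectation refers to the process started at time $t$ from $(\xi,z)$. We set $f_{t,\xi,z}=0$ if $t+L>n$.

Let $t_k$ be the first step of round $k$, let $k'=\max\{1,k-3N\}$, and let $G=\lceil\sqrt N\rceil$. We first discard two kinds of rounds. Whether a round is of either kind is known at its start.

The first kind has $t_k-t_{k'}>3N^2$. Since $\sum_k(t_k-t_{k'})\le3Nn$, there are at most $n/N$ such rounds. They contribute at most $n$ to $\sum_{|w|=L}\Theta(w)/\lambda(w)$.

The second kind has $t_k>G$ and no clear among the $G$ instructions before $t_k$. Such a round contributes only if its first command declares \textsf{query}, and that command is a clear. This happens at most $n/G$ times. These rounds therefore contribute at most $Nn/G\le n\sqrt N$.

In each remaining round, the register is obtained from $(0,1)$ by at most $G$ instructions. By Theorem~\ref{thm:real}(1), $\Xi_{t_k}$ then lies in a fixed set $\mathcal S$ with $\log|\mathcal S|=O(\sqrt N)$. For fixed $k$, the contribution of such a round is at most
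\begin{equation}
\E\max_{t_{k'}\le t\le t_{k'}+3N^2}\ \max_{\xi\in\mathcal S}\ \max_z\ \Big|\sum_{|w|=L}f_{t,\xi,z}(w)\,b_{k-1-w}\Big|, \label{eq:one}
\end{equation}
where the maximum is taken as zero if round $k'$ never starts.

Complete the sequence $(b_j)_{j\ge1}$ with independent fair signs for rounds that do not close by time $n$. Given the history before $t_{k'}$, the signs $b_j$ with $j\ge k'$ are independent and fair. Since $w\le2N$, every positive index $k-1-w$ in (\ref{eq:one}) is at least $k'$. We apply (\ref{eq:max}) conditionally, with $|\mathcal F|\le(3N^2+1)|\mathcal S|2^B$. It bounds (\ref{eq:one}) by $O(\sqrt{NB}+N^{3/4})$. Summing over $k\le n$ proves the first claim.

For a $(D,\Lambda)$-strategy, compare the processes started from $(\xi,z)$ and $(\xi,z')$. Along the same actions and observations, the posteriors coincide, and after $j$ steps the statistics differ by at most $\Lambda^j\|z-z'\|_\infty$. The laws of the next $L+1$ action--observation pairs therefore differ in $\ell_1$ by at most $(L+1)\Lambda^{L+1}\|z-z'\|_\infty$.

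Round $z$ to a grid of mesh $\lambda(w)/(N(L+1)\Lambda^{L+1})$, where $|w|=L$. This changes each $f_{t,\xi,z}(w)$ by at most $1/N$, and hence changes (\ref{eq:one}) by at most $1$. The logarithm of the size of the grid is $O(DL\log\Lambda)$, and the same argument applies.
\end{proof}

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:main}.}
{\bf (1)} By Theorem~\ref{thm:real}, the rule of Theorem~\ref{thm:exact} with uniform side inputs attains the upper bound $nC^*$, has i.i.d.\ observations, and meets the cost constraint. It needs $O(n)$ bits.

For $\epsilon>0$, restart this rule every $n'$ steps, and store only the commands and symbols of the current block. The symbols remain i.i.d.\ with law $\nu$. Each restart clears the register and causes at most one foul, and all other readings vanish. By Theorem~\ref{thm:real}, the loss of information and the excess cost are $O(n/n')$. A block length $n'=O(1/\epsilon)$ therefore suffices.

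{\bf (2), (3)} Replace $\epsilon$ by $\max\{\epsilon,n^{-2}\}=n_\epsilon^{-2}$. By Theorem~\ref{thm:forced}, there is a constant $c_2$ such that $\Theta(w)\ge s_0n\lambda(w)/16$ whenever $w\ge1$ and $\lambda(w)\ge c_2/n_\epsilon$. Let $L$ be the largest word length with $\lambda(w)\ge c_2/n_\epsilon$. By (\ref{eq:exp}), $N=K^L=\Omega(n_\epsilon^{1-\delta/2})$. Theorem~\ref{thm:index} gives
\[
s_0N/16\le O\big(\sqrt{NB}+N^{3/4}\big).
\]
For large $n_\epsilon$, this forces $B=\Omega(N)$. Likewise, it forces $D\log\Lambda=\Omega(N/\log N)$ for a $(D,\Lambda)$-strategy. Both bounds exceed $n_\epsilon^{1-\delta}$ once $n_\epsilon$ exceeds a suitable constant $n_*$.

{\bf (4)} Theorem~\ref{thm:real}(2) shows that the average cost is at least $1$ and the directed information is at most $nC^*$. The prescribed mode can be read from $\Xi_t$. Declaring it, executing clear, and never making an offer gives average cost $1$. Repeating any one command with display passive$(0)$, with uniform side inputs, gives directed information $nC^*$. \hfill$\blacksquare$

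\begin{remark}(Scope of Theorem~\ref{thm:main})\\
{\bf Lagrangian form.} The meta DP of \cite{source} works with directed information minus a multiple of the cost. By Theorem~\ref{thm:real}(2), for any fixed positive multiplier, a strategy within $n\epsilon$ of the maximum of this Lagrangian in (II) is $\epsilon'$-optimal, where $\epsilon'$ is a constant multiple of $\epsilon$. The lower bounds thus apply to that problem too.\\
{\bf Long horizons.} Let $B$ be large and $\epsilon=(2B)^{-2/(1-\delta)}$. Then no $B$-bit strategy is $\epsilon$-optimal at any horizon $n\ge\epsilon^{-1/2}$. In particular, the loss of finite-window strategies decays no faster than a power of the window length, in contrast with the exponential rate for control in \cite{kara}.\\
{\bf Restrictions.} The alphabets depend on $\delta$ and $\theta$, and the observation kernel has zero entries. The bounds concern the randomized strategies over which the DP optimizes. We make no claim about the working memory of an operational encoder that holds a message.
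\end{remark}

\section{Conclusion}

We constructed fixed finite POMDPs with nearly uniform transitions on which optimal signalling needs $n^{1-\delta}$ bits in addition to the exact posterior. In the worst case, no reduction of the second information state of \cite{source} can therefore improve on the raw history by a power of $n$. Nor can a bounded statistic of fixed dimension, with uniformly Lipschitz update and action kernels, replace it. Any general reduction must use structure beyond finite alphabets and stability of the filter.

The dependence on the accuracy is not fully determined. At long horizons, the memory required in our examples lies between $\epsilon^{-(1-\delta)/2}$ and $O(1/\epsilon)$ bits. It remains open whether some fixed finite POMDP with positive transitions requires an exponent larger than $1/2$.

\end{document}
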